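\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist[itemize]{label=-}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Attention-based PCA by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maulen-Soto and Boyer proved that a rank-one softmax attention layer, trained by gradient flow to reconstruct long Gaussian prompts, learns the first principal component of its tokens. We give a short and self-contained proof of this theorem, including the classification of critical points and the exponential rates. One moment bound replaces the concentration analysis. The reflection symmetries of the Gaussian law then reduce the landscape to functions of one variable, and make the stable manifold theorem unnecessary.

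The argument also strengthens the conclusion. At finite prompt length the learned parameter is exactly a leading eigenvector, and the exceptional initializations are those orthogonal to it. The results for spiked Wishart covariances and for linear attention follow from the same proof.
\end{abstract}

\section{Introduction}

Attention layers are the main component of Transformers \citep{vaswani}, and their training is hard to analyze because of the softmax normalization. Gaussian tokens offer a tractable case: on an infinite centered Gaussian prompt, softmax attention is a linear map of the query \citep{castin}. \citet{bb} used concentration inequalities to carry training guarantees from this limit to long finite prompts, and \citet{yang} determined the sharp rate at which the output converges.

Following this approach, \citet{msb} showed that attention performs principal component analysis (PCA). Their main theorem, stated as Propositions 1--3 for infinite prompts and Propositions 8--9 for finite ones, describes the critical points of the reconstruction risk and the convergence of its gradient flow. Theirs is the only proof we know of. Its probabilistic part expands the softmax ratio and its first two derivatives, and controls the remainders by Rosenthal's inequality, negative moments of the denominator and a truncation. Its deterministic part follows each critical point along a homotopy in $\R^d$, and then applies the stable manifold theorem.

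We keep their plan of solving the infinite-prompt problem and perturbing it, and we replace both parts by elementary arguments. Apart from calculus and elementary probability, we need only the law of large numbers and the Arzel\`a--Ascoli theorem. No result from the works above is assumed.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Smooth convergence without concentration.} The moments of the tokens under the attention weights are bounded uniformly in the prompt length. This bounds all derivatives of the risk at once, so only the risk itself has to be passed to the limit.
\item \textbf{Landscape and dynamics from symmetry.} The risk is even in each eigencoordinate $\mu_j$, so its $j$-th partial derivative is divisible by $\mu_j$. This forces the nonzero critical points to be eigenvectors. It also gives a scalar linear equation for $\mu_1(t)$, which prevents convergence to a saddle.
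\item \textbf{A sharper theorem.} We obtain exact alignment and explicit basins of attraction, and convergence only requires the leading eigenvalue to be simple.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:soft} presents the model and the main result, Proposition~\ref{prop:main}. Section~\ref{sec:icl} treats random covariances and Appendix~\ref{app:lin} treats linear attention. The complete proof of the main result consists of Section~\ref{sec:model} and Appendices~\ref{pf:inf}--\ref{pf:main}.

\section{Gradient flow for a softmax attention layer}\label{sec:soft}

\subsection{Rank-one softmax attention: model, risks and symmetry}\label{sec:model}

\paragraph{Setting.}
Fix $\lambda>0$ and $d\ge2$. The tokens $X_1,X_2,\ldots$ are independent with law $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ has eigenvalues $\sigma_1>\sigma_2\ge\dots\ge\sigma_d>0$ and orthonormal eigenvectors $u_1,\ldots,u_d$. Given a parameter $\mu\in\R^d$ and a prompt length $L$, we denote averages under the attention weights of the first token by
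\[
\langle F(x)\rangle=\frac{\sum_{k=1}^L e^{w^\top X_k}F(X_k)}{\sum_{k=1}^L e^{w^\top X_k}},
\qquad w=\lambda\mu\mu^\top X_1 .
\]
The layer outputs $\langle x\rangle$. With $a=\mu^\top\Sigma\mu$ and $b=\mu^\top\Sigma^2\mu$, the finite- and infinite-prompt risks are
\begin{equation}\label{eq:risks}
\cR_L(\mu)=\E\|X_1-\langle x\rangle\|^2,
\qquad
\cR_\infty(\mu)=\E\|X_1-\Sigma w\|^2=\tr\Sigma-2\lambda b+\lambda^2ab .
\end{equation}
We write $\mu_j=u_j^\top\mu$, $\partial_j$ for the derivative along $u_j$, and $B(0,\rho)$ for the closed ball of radius $\rho$.

\paragraph{Symmetry.}
Call $f\in C^2(\R^d)$ \emph{$\Sigma$-symmetric} if $f(O\mu)=f(\mu)$ for every orthogonal $O$ with $O\Sigma O^\top=\Sigma$. Both risks have this property: applying $O$ to $\mu$ and to all tokens changes neither the loss nor the law of the prompt.

Taking reflections for $O$ shows that such an $f$ is even in each $\mu_j$. Thus $\partial_jf$ vanishes on the hyperplane $\{\mu_j=0\}$, and integrating from that hyperplane gives
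\begin{equation}\label{eq:factor}
\partial_jf(\mu)=\mu_j\,h_j(\mu),
\qquad
h_j(\mu)=\int_0^1(\partial_j^2f)(\mu_1,\ldots,t\mu_j,\ldots,\mu_d)\,dt .
\end{equation}
This is Hadamard's lemma. We call the continuous functions $h_j$ the \emph{factors} of $f$. Moreover,
\begin{equation}\label{eq:hess}
\partial_j^2f=h_j\quad\text{and}\quad\partial_i\partial_jf=0\ \ (i\ne j)\qquad\text{on }\{\mu_j=0\}.
\end{equation}
In particular, at any point of an axis $\R u_k$, the gradient is parallel to the axis and the Hessian is diagonal.

\subsection{Analysis for infinite prompts}

We only need the following features of $\cR_\infty$.

\begin{definition}[Benign function]
A $\Sigma$-symmetric function $f$ is \emph{benign}, with radii $r_1,\ldots,r_d>0$, if it is coercive and
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $h_i$ and $h_j$ have no common zero when $\sigma_i\ne\sigma_j$;
\item\label{B2} $f(ru_j)=c_j(r^2-r_j^2)^2+c_j'$ for all $r\in\R$, with constants $c_j>0$ and $c_j'$;
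\item\label{B3} $(\sigma_j-\sigma_i)\,h_i(r_ju_j)>0$ when $\sigma_i\ne\sigma_j$.
\end{enumerate}
\end{definition}

\begin{proposition}[Infinite-prompt risk]\label{prop:inf}
The risk $\cR_\infty$ is benign, with $r_j=(\lambda\sigma_j)^{-1/2}$. The least eigenvalue of $\nabla^2\cR_\infty(r_1u_1)$ is
\begin{equation}\label{eq:sinf}
s_\infty=2\lambda\min\{\sigma_2(\sigma_1-\sigma_2),\ \sigma_d(\sigma_1-\sigma_d)\}.
\end{equation}
\end{proposition}

\subsection{Transfer to finite prompts}

The next two statements hold for any nonzero covariance matrix $\Sigma$. We track its operator norm $\|\Sigma\|$ only for use in Section~\ref{sec:icl}.

\begin{lemma}[Moments under the attention weights]\label{lem:mom}
For $\rho>0$ and an integer $m\ge1$, there is $C=C(m,d,\lambda,\rho)$ such that, for every $L\ge1$,
\[
\E\sup_{\mu\in B(0,\rho)}\langle\|x\|^m\rangle\le C(1+\|\Sigma\|)^{2m}.
\]
\end{lemma}

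Every derivative of the loss is a polynomial in $\mu$, $X_1$ and such moments. Compactness then turns the law of large numbers into convergence of all derivatives.

\begin{proposition}[Smooth convergence]\label{prop:smooth}
The risks $\cR_L$ are smooth. For all $k\ge0$ and $\rho>0$, $\nabla^k\cR_L\to\nabla^k\cR_\infty$ uniformly on $B(0,\rho)$, and
\begin{equation}\label{eq:bound}
\sup_{L}\ \sup_{B(0,\rho)}\|\nabla^k\cR_L\|\le C(1+\|\Sigma\|)^N
\end{equation}
with $C,N$ depending only on $k,d,\lambda,\rho$.
\end{proposition}

By \eqref{eq:factor}, the factors converge as well. On a fixed ball, \ref{B1} therefore holds for long prompts, and no critical point can mix two eigenvalues. What remains is a double well in one variable on each axis.

\begin{proposition}[Main result: attention performs PCA]\label{prop:main}
Let $\rho>\max_jr_j$. There are an integer $L_0$ and numbers $r_{L,j}>0$, with $r_{L,j}\to r_{\infty,j}=r_j$ as $L\to\infty$, such that the following holds for $L_0\le L\le\infty$.
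\begin{enumerate}
\item The critical points of $\cR_L$ in $B(0,\rho)$ are $0$ and the points $r_{L,j}u$, where $1\le j\le d$ and $u$ is a unit eigenvector for $\sigma_j$. If the spectrum is simple, these are the $2d+1$ points $0,\pm r_{L,j}u_j$, and all are nondegenerate.
\item The Hessian is negative definite at $0$ and positive definite at $\pm r_{L,1}u_1$. At the other critical points in the ball it has eigenvalues of both signs. These points are thus a strict local maximum, two strict local minima, and strict saddles.
\item If $\mu(0)\in B(0,\rho)$ and $\mu_1(0)\ne0$, the solution of $\dot\mu=-\nabla\cR_L(\mu)$ exists for all $t\ge0$ and converges to
\[
\mu^\star=\operatorname{sign}(\mu_1(0))\,r_{L,1}u_1 .
\]
\item Let $s_L>0$ be the least eigenvalue of $\nabla^2\cR_L(\mu^\star)$. Then $s_L\to s_\infty$. For each such solution and each $s\in(0,s_L)$, there is $t_0$ such that, for $t\ge t_0$,
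\begin{align*}
\|\mu(t)-\mu^\star\|&\le\|\mu(t_0)-\mu^\star\|\,e^{-s(t-t_0)},\\
\cR_L(\mu(t))-\cR_L(\mu^\star)&\le\big(\cR_L(\mu(t_0))-\cR_L(\mu^\star)\big)\,e^{-2s(t-t_0)}.
\end{align*}
\end{enumerate}
The same holds for any $\Sigma$-symmetric functions $f_L$ that converge in $C^2$ on every ball to a benign function $f_\infty$, with $r_j$ and $s_\infty$ those of $f_\infty$.
\end{proposition}

The condition $\mu_1(0)\neq0$ is necessary, since the hyperplane $\{\mu_1=0\}$ is invariant under the flow.

\begin{remark}[Comparison with the original statements]
For finite $L$, Proposition~\ref{prop:main} contains Propositions 8 and 9 of \citet{msb}, which assume a simple spectrum, give alignment as $L\to\infty$, and exclude an unspecified null set of initializations. The threshold $L_0$ depends on a ball containing the initial point, as it does there through their Proposition 5.

For $L=\infty$ the radius $\rho$ is arbitrary, so the conclusions hold on all of $\R^d$. By coercivity, $\pm r_1u_1$ are then the global minimizers. Near a nondegenerate critical point $\bar\mu$, Taylor's formula gives $\|\nabla\cR_\infty(\mu)\|\ge c\|\mu-\bar\mu\|\ge c'|\cR_\infty(\mu)-\cR_\infty(\bar\mu)|^{1/2}$, which is the \L ojasiewicz inequality they record. This recovers their Propositions 1--3.

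The explicit error bounds in $L$ of their Proposition 4 and Corollary 1 do not enter these statements, and we neither use nor reprove them.
\end{remark}

\subsection{Connection to Oja's flow and to symmetry arguments}

Equation \eqref{eq:factor} puts the gradient flow in the form $\dot\mu_j=-h_j(\mu)\mu_j$. Oja's flow \citep{oja} has this form with $h_j=\mu^\top\Sigma\mu-\sigma_j$, and it classically finds $\pm u_1$ from any point outside $u_1^\perp$ \citep{ok}. Our treatment of the saddles borrows this idea. Symmetry supplies the same form for finite-prompt softmax attention, without a formula for $h_j$.

Looking for critical points on the fixed axes is an elementary case of symmetric criticality \citep{palais}. For a different softmax objective, \citet{truong} uses rotational invariance to reduce the landscape to one variable.

\section{Extension to spiked covariance models}\label{sec:icl}

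In the in-context model of \citet{msb}, each prompt has its own covariance $\Sigma=\sum_{k=1}^nY_kY_k^\top$, where the $Y_k$ are independent with law $\mathcal N(0,V)$. For $L\le\infty$, the risk $\cR_L^{\rm ICL}$ is the average of $\cR_L$ over this Wishart law. In this section, $(\sigma_j,u_j)$ are the eigenpairs of $V$, again with $\sigma_1>\sigma_2\ge\dots\ge\sigma_d>0$, and $\tau=\tr V$.

\begin{proposition}[In-context PCA]\label{prop:icl}
For every $n\ge1$, the risk $\cR^{\rm ICL}_\infty$ is benign relative to $V$, with
\begin{equation}\label{eq:radii}
r_j^2=\frac{\tau+(n+1)\sigma_j}{\lambda(n+2)\sigma_j\,(\tau+(n+3)\sigma_j)},
\end{equation}
and assertions 1--4 of Proposition~\ref{prop:main} hold for $\cR_L^{\rm ICL}$. In the spiked case $V=\xi^2I_d+\theta vv^\top$, with $\xi,\theta>0$ and $\|v\|=1$, the limit $\mu^\star$ is a multiple of $v$, and
\[
s_\infty=2n\lambda\xi^2\theta\,\frac{(n-1)\tau+(n+1)(n+3)\sigma_1}{\tau+(n+3)\sigma_1},
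\qquad \sigma_1=\xi^2+\theta .
\]
\end{proposition}

This gives Propositions 11 and 13 of \citet{msb}. In the spiked case the saddles form a sphere in $v^\perp$. They need no separate treatment, because our proof never requires saddles to be isolated.

\appendix
\section*{Appendix}
Appendix~\ref{app:lin} derives the linear attention result from Proposition~\ref{prop:icl}. Appendix~\ref{app:proofs} proves the statements of the main text, in order.

\section{Linear attention}\label{app:lin}

Linear attention maps $X_\ell$ to $\frac\lambda LS\mu\mu^\top X_\ell$, where $S=\sum_{k=1}^LX_kX_k^\top$. By exchangeability, its risk is
\[
\frac1L\sum_{\ell=1}^L\E\Big\|X_\ell-\frac\lambda LS\mu\mu^\top X_\ell\Big\|^2
=\frac1L\,\E\Big[\tr S-\frac{2\lambda}L\,\mu^\top S^2\mu+\frac{\lambda^2}{L^2}(\mu^\top S\mu)(\mu^\top S^2\mu)\Big].
\]
By \eqref{eq:risks}, this is $\frac1L\cR_\infty^{\rm ICL}$ with $(V,n,\lambda)$ replaced by $(\Sigma,L,\lambda/L)$. It is therefore benign for every $L\ge1$, with radii given by \eqref{eq:radii}. Applying Proposition~\ref{prop:main} to a constant sequence shows that its gradient flow converges to a global minimizer $\pm r_1u_1$ from every point outside $u_1^\perp$.

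\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:inf}}\label{pf:inf}
\begin{proof}
The function $\cR_\infty=\tr\Sigma+\lambda b(\lambda a-2)$ is coercive, and its factors are
\[
h_j=2\lambda\sigma_j\big[\lambda b-(2-\lambda a)\sigma_j\big].
\]
If the bracket vanishes for two different eigenvalues, then $\lambda a=2$ and $b=0$. This is impossible, since $b=0$ forces $\mu=0$. Hence \ref{B1} holds. Properties \ref{B2} and \ref{B3} follow from
\[
\cR_\infty(ru_j)=\sigma_j(\lambda\sigma_jr^2-1)^2+\tr\Sigma-\sigma_j,
\qquad
h_i(r_ju_j)=2\lambda\sigma_i(\sigma_j-\sigma_i).
\]
By these formulas and \eqref{eq:hess}, the Hessian at $r_1u_1$ has eigenvalues $8\lambda\sigma_1^2$ and $2\lambda\sigma_i(\sigma_1-\sigma_i)$ for $i\ge2$. The first is the largest, and the concavity of $y\mapsto y(\sigma_1-y)$ gives \eqref{eq:sinf}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom}}
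\begin{proof}
Let $\sigma=\|\Sigma\|$ and define
\[
q=1+\lambda\rho^2\|X_1\|,\qquad
W=\frac1L\sum_{k=1}^Le^{\|X_k\|^2/(4\sigma)}\ge1,\qquad
K=2\sigma q^2+2\ln W .
\]
For $\mu\in B(0,\rho)$ we have $1+\|w\|\le q$. The convexity of $y\mapsto1/y$, followed by $qy\le\sigma q^2+y^2/(4\sigma)$, gives
\[
\langle e^{\|x\|}\rangle
\le\Big(\frac1L\sum_ke^{w^\top X_k+\|X_k\|}\Big)\Big(\frac1L\sum_ke^{-w^\top X_k}\Big)
\le\Big(\frac1L\sum_ke^{q\|X_k\|}\Big)^2\le e^K .
\]
Every $y\ge0$ satisfies $y\le2\max\{K,y-K\}$, and so $y^m\le2^m(K^m+m!\,e^{y-K})$. Therefore
\[
\sup_{\mu\in B(0,\rho)}\langle\|x\|^m\rangle\le2^m(K^m+m!).
\]
Finally, $\E(\ln W)^m\le m!\,\E W\le m!\,2^{d/2}$ and $\E q^{2m}\le C(1+\sigma)^m$, so that $\E K^m\le C'(1+\sigma)^{2m}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:smooth}}
\begin{proof}
Let $\ell_L(\mu)=\|X_1-\langle x\rangle\|^2$.

\medskip\noindent\textbf{Bounded derivatives.}
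For a monomial $F(x)$, the quotient rule gives the usual covariance formula for Gibbs averages,
\[
\nabla_\mu\langle F\rangle=\lambda\big(X_1\mu^\top+(\mu^\top X_1)I_d\big)\big(\langle Fx\rangle-\langle F\rangle\langle x\rangle\big).
\]
By induction, each partial derivative of $\ell_L$ is a polynomial in $\mu$, $X_1$ and finitely many averages of monomials. This polynomial depends on neither $L$ nor $\Sigma$. Jensen's inequality gives $|\langle F\rangle|^p\le\langle\|x\|^{p\deg F}\rangle$ for every integer $p\ge1$. Hence Lemma~\ref{lem:mom} and H\"older's inequality yield
\begin{equation}\label{eq:L2}
\E\sup_{B(0,\rho)}\|\nabla^k\ell_L\|^2\le C(1+\|\Sigma\|)^N,
\end{equation}
with $C,N$ depending only on $k,d,\lambda,\rho$. We may thus differentiate under the expectation, and \eqref{eq:bound} follows.

\medskip\noindent\textbf{Convergence.}
Fix $\mu$ and condition on $X_1$. Divide both sums in $\langle x\rangle$ by $L$. The terms with $k=1$ tend to zero, and the law of large numbers gives, almost surely,
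\[
\langle x\rangle\longrightarrow
\frac{\E[X_2e^{w^\top X_2}\mid X_1]}{\E[e^{w^\top X_2}\mid X_1]}
=\nabla_w\big(\tfrac12w^\top\Sigma w\big)=\Sigma w .
\]
By \eqref{eq:L2} the variables $\ell_L(\mu)$ are uniformly integrable, so $\cR_L(\mu)\to\cR_\infty(\mu)$. By \eqref{eq:bound}, used up to order $k+1$, and the Arzel\`a--Ascoli theorem, the sequence $(\cR_L)$ is relatively compact in $C^k(B(0,\rho))$. Its only possible limit point is $\cR_\infty$, so it converges in that space.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{pf:main}
\begin{proof}
We treat a general sequence $f_L\to f_\infty$. Propositions~\ref{prop:inf} and~\ref{prop:smooth} show that this covers $f_L=\cR_L$. Below, ``large $L$'' includes $L=\infty$, and no threshold depends on the choice of $\mu(0)\in B(0,\rho)$.

\medskip\noindent\textbf{Confinement.}
This step is the sublevel-set argument of \citet{msb}. By coercivity, there is $\rho'>\rho$ such that
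\[
\min_{\|\mu\|=\rho'}f_L(\mu)>\max_{\|\mu\|\le\rho}f_L(\mu)
\]
holds for $L=\infty$, and hence for large $L$. Since $f_L$ does not increase along its flow, a solution starting in $B(0,\rho)$ stays in $B'=B(0,\rho')$ and exists for all time. We prove assertions 1 and 2 in the larger ball $B'$.

\medskip\noindent\textbf{Critical points.}
Let $h_{L,j}$ be the factors of $f_L$. By \eqref{eq:factor}, $h_{L,j}\to h_{\infty,j}$ uniformly on $B'$. If $\sigma_i\ne\sigma_j$, then $|h_{\infty,i}|+|h_{\infty,j}|$ has a positive minimum on $B'$ by \ref{B1}. So for large $L$, the factors $h_{L,i}$ and $h_{L,j}$ have no common zero in $B'$. A critical point satisfies $\mu_jh_{L,j}(\mu)=0$ for all $j$, and therefore lies in a single eigenspace. By symmetry, we may move it onto an axis $\R u_j$ by an orthogonal map of that eigenspace.

On this axis, the critical points are the zeros of the odd function $g_L(r)=\partial_jf_L(ru_j)$. By \ref{B2}, $g_L$ converges in $C^1([-\rho',\rho'])$ to $4c_jr(r^2-r_j^2)$, whose three zeros are simple. Take any sufficiently short intervals centered at these zeros. For large $L$, the function $g_L$ is strictly monotone and changes sign on each interval, and it does not vanish elsewhere in $[-\rho',\rho']$. Its zeros are thus $0$ and $\pm r_{L,j}$, with $r_{L,j}\to r_j<\rho$.

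\medskip\noindent\textbf{Hessians.}
The Hessians of $f_L$ at $0$ and $r_{L,j}u_j$ are diagonal, and they converge to those of $f_\infty$ at $0$ and $r_ju_j$. By \ref{B2} and \eqref{eq:hess}, the limiting entries are
\[
\partial_i^2f_\infty(0)=-4c_ir_i^2,\qquad
\partial_j^2f_\infty(r_ju_j)=8c_jr_j^2,\qquad
\partial_i^2f_\infty(r_ju_j)=h_{\infty,i}(r_ju_j)\quad(i\ne j).
\]
By \ref{B3}, the last one has the sign of $\sigma_j-\sigma_i$ whenever $\sigma_i\ne\sigma_j$. Nonzero entries keep their signs for large $L$. This proves assertions 1 and 2, and also that $s_L\to s_\infty$.

Let $Z$ be the compact set of critical points of $f_L$ in $B'$ other than $\pm r_{L,1}u_1$. Each of its points is the image of $0$, or of some $r_{L,j}u_j$ with $j\ge2$, under a symmetry that fixes $u_1$. The signs just found therefore give
\begin{equation}\label{eq:repel}
\mu_1=0\quad\text{and}\quad h_{L,1}=\partial_1^2f_L<0\qquad\text{on }Z .
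\end{equation}

\medskip\noindent\textbf{Convergence.}
The function $t\mapsto\|\nabla f_L(\mu(t))\|^2=-\frac{d}{dt}f_L(\mu(t))$ is integrable and Lipschitz on $[0,\infty)$, because the solution stays in $B'$. It thus tends to zero. By compactness, so does the distance from $\mu(t)$ to
\[
Z\cup\{r_{L,1}u_1\}\cup\{-r_{L,1}u_1\}.
\]
These three compact sets are disjoint and the trajectory is continuous, so it approaches just one of them. By \eqref{eq:factor},
\[
\mu_1(t)=\mu_1(0)\exp\Big(-\int_0^th_{L,1}(\mu(t'))\,dt'\Big).
\]
If the trajectory approached $Z$, then by \eqref{eq:repel} the positive function $|\mu_1(t)|$ would be eventually increasing and would tend to zero, which is absurd. Since $\mu_1(t)$ keeps its sign, assertion 3 follows.

\medskip\noindent\textbf{Rates.}
Let $0<s<s_L$. We have $\nabla^2f_L\succeq sI_d$ on a ball around $\mu^\star$, which contains $\mu(t)$ for all $t$ beyond some $t_0$. On this ball, with $\delta=\mu-\mu^\star$, strong convexity gives
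\[
\delta^\top\nabla f_L(\mu)\ge s\|\delta\|^2,
\qquad
f_L(\mu)-f_L(\mu^\star)\le\delta^\top\nabla f_L(\mu)-\frac s2\|\delta\|^2\le\frac{\|\nabla f_L(\mu)\|^2}{2s}.
\]
Thus both $y=\|\mu(t)-\mu^\star\|^2$ and $y=f_L(\mu(t))-f_L(\mu^\star)$ satisfy $\dot y\le-2sy$ for $t\ge t_0$. Integrating proves assertion 4.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:icl}}
\begin{proof}
If $O$ is orthogonal and $OVO^\top=V$, then $O\Sigma O^\top$ has the law of $\Sigma$. The risks $\cR_L^{\rm ICL}$ are therefore invariant under $O$. All moments of $\|\Sigma\|$ are finite, so Proposition~\ref{prop:smooth} and dominated convergence show that these risks are smooth and converge to $f=\cR_\infty^{\rm ICL}$ in $C^2$ on every ball. It remains to check that $f$ is benign.

\medskip\noindent\textbf{Closed form.}
Here let $a=\mu^\top V\mu$ and $b=\mu^\top V^2\mu$, with $\mu\ne0$. Put $G_k=\mu^\top Y_k/\sqrt a$ and $Y_k'=Y_k-G_kV\mu/\sqrt a$. The $G_k$ are standard normal. The $Y_k'$ are centered, independent of each other and of $G=(G_k)$, and $\E\|Y_k'\|^2=\tau-b/a$. With $Q=\sum_kG_k^2$, we have $\Sigma\mu=QV\mu+\sqrt a\sum_kG_kY_k'$, and
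\[
\mu^\top\Sigma\mu=aQ,\qquad \E[\mu^\top\Sigma^2\mu\mid G]=Q^2b+Q(\tau a-b).
\]
The first three moments of $Q$ are $n$, $n(n+2)$ and $n(n+2)(n+4)$. Averaging \eqref{eq:risks} gives
\[
f=n\tau-2n\lambda\big[\tau a+(n+1)b\big]+n(n+2)\lambda^2a\big[\tau a+(n+3)b\big].
\]
This function is coercive and satisfies \ref{B2} with the radii \eqref{eq:radii}.

\medskip\noindent\textbf{Factors.}
We have $h_j=2\sigma_j(f_a+\sigma_jf_b)$. With $z=\lambda(n+2)a$, the partial derivatives of $f$ in $a$ and $b$ are
\[
f_a=n\lambda\big[2\tau(z-1)+\lambda(n+2)(n+3)b\big],\qquad
f_b=n\lambda\big[(n+3)z-2(n+1)\big].
\]
A common zero of $h_i$ and $h_j$, with $\sigma_i\ne\sigma_j$, requires $f_a=f_b=0$. But $f_b=0$ implies $z\ge1$, hence $b>0$ and $f_a>0$. This proves \ref{B1}. At $r_ju_j$ we have $h_j=0$, so that
\[
h_i(r_ju_j)=2\sigma_i(\sigma_i-\sigma_j)f_b
=2n\lambda\,\sigma_i(\sigma_j-\sigma_i)\,\frac{(n-1)\tau+(n+1)(n+3)\sigma_j}{\tau+(n+3)\sigma_j}.
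\]
This proves \ref{B3}, and Proposition~\ref{prop:main} applies. The last fraction is at most $n+1$, so each $h_i(r_1u_1)$ is smaller than $\partial_1^2f(r_1u_1)=8n\lambda\sigma_1(\tau+(n+1)\sigma_1)$. In the spiked case, it follows that $s_\infty=h_2(r_1u_1)$, which is the stated value.
\end{proof}

\end{document}
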